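# Simultaneous solution uniqueness of nuclear norm minimization problems via paving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadili, Nghia, and Phan showed that $r(r+1)/2$ well-chosen linear measurements, and no fewer, make one given matrix of rank $r$ the unique solution of a nuclear norm minimization problem. We study how far this extends when one operator must recover every member of a given finite family. If the column spaces and the row spaces of the family are jointly orthogonal up to a small absolute constant, then $\max\{4,r(r+1)/2\}$ measurements suffice, whatever the number and size of the matrices. This bound is optimal for every $r$. In particular, three measurements can fail for rank-one families that are arbitrarily close to orthogonal. For an arbitrary family of fixed rank, a constant multiple of the larger of its two frame bounds suffices, and the ratio of these bounds is necessary. The upper bounds use the solution of the Kadison–Singer problem, and they in turn imply the paving theorem for real symmetric matrices.

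## 1 Introduction

A basic task in signal processing and statistics is to recover a matrix $X_0\in\mathbb R^{n_1\times n_2}$ of low rank $r$ from $\Phi X_0$, where $\Phi:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and the number $m$ of measurements is small. The usual convex method is to solve

$$\min_{X\in\mathbb R^{n_1\times n_2}}\ \|X\|_*\quad\text{subject to}\quad \Phi X=\Phi X_0. \tag{1.1}$$

We say that $\Phi$ *recovers* $X_0$ if $X_0$ is the unique solution of (1.1). It recovers $X_0$ *strongly* if, for some $c>0$, we have $\|X\|_*-\|X_0\|_*\ge c\|X-X_0\|_F^2$ for all feasible $X$ near $X_0$.

With high probability, a Gaussian operator with $O(r(n_1+n_2))$ measurements recovers all matrices of rank $r$ at once [CP11]; see also [RFP10], and [ENP12, X18] for injectivity on these matrices. Far fewer measurements are needed when $\Phi$ is adapted to $X_0$. From their formula for the radial cone, Fadili, Nghia, and Phan [FNP24, Corollary 4.15] deduced that the least number is

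$$s:=\tfrac12 r(r+1).$$

They had obtained the same number for strong recovery in [FNP23, Corollary 5.8]. This bound does not involve $n_1$ or $n_2$, but the operator is built for a single matrix.

Operators are also designed for whole data sets; see [HSYB15] for near-isometric embeddings and [W19] for $\ell_1$ recovery. Given a family $\mathcal X=(X_1,\dots,X_N)$ of matrices of rank $r\ge1$, we therefore define

$$m(\mathcal X):=\min\{m\mid \text{some linear }\Phi:\mathbb R^{n_1\times n_2}\to\mathbb R^m\text{ recovers every }X_i\}.$$

The results above give $s\le m(\mathcal X)\le\min\{Ns,\,Cr(n_1+n_2)\}$. We ask when there is an upper bound that, like $s$, is independent of $N$, $n_1$, and $n_2$.

Our answers are in terms of two Gram matrices. Take compact singular value decompositions $X_i=U_i\Sigma_iV_i^T$ and put

$$\mathbf U=(U_1\ \cdots\ U_N),\quad \mathbf V=(V_1\ \cdots\ V_N),\quad G=\mathbf U^T\mathbf U,\quad H=\mathbf V^T\mathbf V .$$

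We call $\mathcal X$ *$\varepsilon$-orthogonal* if $\|G-\mathbb I\|\le\varepsilon$ and $\|H-\mathbb I\|\le\varepsilon$ in the spectral norm. Its *frame bounds* are $\mu_+=\max\{\|G\|,\|H\|\}$ and $\mu_-=\min\{\|G\|,\|H\|\}$. Both are at least $1$.

**Contributions.** In Theorem 3.5 and Corollary 3.9, we find an absolute constant $\varepsilon_0>0$ such that, for every $r$ and every $0<\varepsilon\le\varepsilon_0$,

$$\max\{m(\mathcal X)\mid \mathcal X\text{ is an }\varepsilon\text{-orthogonal family of rank }r\}=\max\{4,\ s\}. \tag{1.2}$$

Here $N$, $n_1$, and $n_2$ are unrestricted, and the recovery can be made strong. For $r\ge3$, such a family thus costs exactly as much as one matrix. For $r\le2$, the bound $s$ does not extend, and the correct number is four. We complement (1.2) in three ways.

- We show that the value in (1.2) is typical. For fixed $r$ and small fixed $\gamma>0$, it is the value of $m(\mathcal X)$ for $\lfloor\gamma n\rfloor$ random $n\times n$ matrices, with probability tending to one (Corollary 3.10).

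- We prove that every family satisfies $\max\{s,\mu_+/\mu_-\}\le m(\mathcal X)\le s+C_r\mu_+$, where $C_r$ depends only on $r$ (Theorem 4.1). This determines $m(\mathcal X)$ up to a constant factor whenever $r$ and $\mu_-$ are bounded.

- We show that any finite upper bound in (1.2) implies the paving theorem for real symmetric matrices (Remark 3.11). This explains why the proof uses the results of [MSS15, RS21].

The main step is an explicit formula for dual certificates, which reduces recovery to a commutator-type equation for $G-H$. To solve that equation, we adapt the nested squares of Johnson, Ozawa, and Schechtman [JOS13], which Ravichandran and Srivastava [RS21] combined with optimal paving. Their planar constructions lose a factor $N^{o(1)}$. On the three-dimensional sphere this loss disappears, and this is where the number four comes from. Our proofs give the existence of the operators, and the constants $\varepsilon_0$ and $C_r$ are not optimized.

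## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathbb I$ for an identity matrix, and $\mathbb S^r$ for the symmetric $r\times r$ matrices. By [W92], a matrix $Y$ belongs to $\partial\|X_i\|_*$ if and only if $\|Y\|\le1$ and

$$YV_i=U_i,\qquad Y^TU_i=V_i. \tag{2.1}$$

It belongs to the relative interior $\operatorname{ri}\partial\|X_i\|_*$ if and only if (2.1) holds and $\|Y-U_iV_i^T\|<1$.

Let $\rho_i(Y)$ be the symmetric part of $U_i^TYV_i$. The map $\rho_i$ is the adjoint of $B\mapsto U_iBV_i^T$ on $\mathbb S^r$. Hence the Strict Restricted Injectivity condition $\operatorname{Ker}\Phi\cap U_i\mathbb S^rV_i^T=\{0\}$ is equivalent to $\rho_i(\operatorname{Im}\Phi^*)=\mathbb S^r$. Part (i) below is the usual optimality condition, and the rest is [FNP24, Corollaries 4.10 and 4.11].

**Lemma 2.1 (Recovery criteria).** *Let $L=\operatorname{Im}\Phi^*$ and consider (1.1) with $X_0=X_i$.*

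*(i) $X_i$ is an optimal solution if and only if $L\cap\partial\|X_i\|_*\ne\emptyset$. An element of this set is called a dual certificate.*

*(ii) If $\Phi$ recovers $X_i$, then $\rho_i(L)=\mathbb S^r$. In particular, $m\ge s$.*

*(iii) If $\rho_i(L)=\mathbb S^r$ and $L\cap\operatorname{ri}\partial\|X_i\|_*\ne\emptyset$, then $\Phi$ recovers $X_i$ strongly.*

For a matrix $M$ with $r\times r$ blocks $M_{ij}$, we denote by $M_I$ its principal submatrix on a set $I$ of block indices. We often use the fact that a $t\times t$ array of matrices, each of norm at most $\beta$, has norm at most $t\beta$.

For a scalar matrix $\kappa=(\kappa_{ij})$, possibly rectangular, let $\kappa\circ M$ have blocks $\kappa_{ij}M_{ij}$. The *Schur multiplier norm* $\|\kappa\|_\circ$ is the norm of the map $M\mapsto\kappa\circ M$. It is submultiplicative under entrywise products. Expanding in coordinates and applying the Cauchy–Schwarz inequality gives the classical bound

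$$\|(\langle \xi_i,\eta_j\rangle)\|_\circ\le\max_i|\xi_i|\,\max_j|\eta_j|. \tag{2.2}$$

If the numbers $\alpha_i,\beta_j$ all lie in an interval of length $\ell$, we subtract its midpoint and obtain from (2.2) that

$$\|(\alpha_i-\beta_j)\|_\circ\le\ell. \tag{2.3}$$

**Lemma 2.2 (Separated sets).** *Let $x_i$ $(i\in I)$ and $y_j$ $(j\in J)$ be finitely many points of $\mathbb R^d$. Suppose that $\langle e,x_i-y_j\rangle\ge\ell>0$ for a unit vector $e$ and all $i,j$. Then $\|(|x_i-y_j|^{-2})\|_\circ\le\ell^{-2}$.*

*Proof.* After a translation, $\langle e,x_i\rangle\ge\ell$ and $\langle e,y_j\rangle\le0$. For $t>0$ we have

$$e^{-t|x_i-y_j|^2}=e^{t\ell^2}\,e^{-2t\ell\langle e,x_i\rangle}\,e^{2t\ell\langle e,y_j\rangle}\,e^{-t|(x_i-\ell e)-y_j|^2}.$$

The Gaussian kernel is positive semidefinite with unit diagonal, so the last factor is an inner product of unit vectors. By (2.2), the left-hand side has multiplier norm at most $e^{-t\ell^2}$. Integration over $t\in(0,\infty)$ gives the result. $\square$

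We use two forms of the solution of the Kadison–Singer problem.

**Theorem 2.3 (Partitioning and paving).**

*(i) [MSS15, Corollary 1.5] Suppose that $\sum_iw_iw_i^T\preceq\mathbb I$ and $|w_i|^2\le\delta$ for all $i$. For every integer $t\ge1$, the indices can be partitioned into at most $t$ sets $I$ with $\|\sum_{i\in I}w_iw_i^T\|\le(t^{-1/2}+\delta^{1/2})^2$.*

*(ii) [RS21, Theorem 1] Let $T^1,\dots,T^k$ be Hermitian matrices of the same size, with zero diagonal and norm at most $1$, and let $0<\eta\le1$. The indices can be partitioned into at most $18k\eta^{-2}$ sets $I$ with $\lambda_{\max}(T^j_I)<\eta$ for all $j$.*

Part (i) is stated in [MSS15] for $\sum_iw_iw_i^T=\mathbb I$. The version above follows by adding short vectors.

**Lemma 2.4 (Block paving).** *Let $M$ be symmetric, with $r\times r$ blocks and zero diagonal blocks, and let $0<\eta\le1$. The block indices can be partitioned into at most $288r^4\eta^{-2}$ sets $I$ with $\|M_I\|\le\eta\|M\|$.*

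*Proof.* Assume that $\|M\|=1$. The scalar matrix $M^{\alpha\beta}$ formed by the $(\alpha,\beta)$ entries of the blocks has zero diagonal and norm at most $1$. Write it as $T+\mathrm iT'$ with $T,T'$ Hermitian. Apply Theorem 2.3(ii), with parameter $\eta/(2r)$, to the $4r^2$ matrices $\pm T,\pm T'$ obtained in this way. Then $\|M^{\alpha\beta}_I\|\le\eta/r$ for all $\alpha,\beta$, and so $\|M_I\|\le\eta$. $\square$

Throughout the paper we set

$$b=4608\,r^4,\qquad \varepsilon_r=2^{-10}b^{-5}.$$

Apply Lemma 2.4 to the matrix with $2r\times2r$ blocks $(G-\mathbb I)_{ij}\oplus(H-\mathbb I)_{ij}$. For any $\beta>0$ and $0<\eta\le1$, this gives:

$$\text{a }\beta\text{-orthogonal family splits into at most }b\eta^{-2}\text{ subfamilies that are }\eta\beta\text{-orthogonal.} \tag{2.4}$$

## 3 Solution uniqueness for nearly orthogonal families

### 3.1 Upper bound

**Definition 3.1 (Certified families).** A family $\mathcal X$ is *$d$-certified* if there are a linear map $\mathcal Y:\mathbb R^d\to\mathbb R^{n_1\times n_2}$ and points $x_1,\dots,x_N\in\mathbb R^d$ such that $\mathcal Y(x_i)\in\operatorname{ri}\partial\|X_i\|_*$ for all $i$.

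By taking direct sums, a union of families that are $d_1,\dots,d_t$-certified is $(d_1+\dots+d_t)$-certified.

**Lemma 3.2 (From certificates to operators).** *A $d$-certified family is recovered strongly by an operator with $d+s-1$ measurements. If $G$ and $H$ are invertible, then $\max\{d,s\}$ measurements suffice.*

*Proof.* Each $\rho_i$ maps onto $\mathbb S^r$, and $\rho_i(\mathcal Y(x_i))=\mathbb I$. Hence, outside a proper algebraic set, the images of $s-1$ further matrices under $\rho_i$ complete $\mathbb I$ to a basis of $\mathbb S^r$. Choose $s-1$ matrices that work for all $i$ and add them to $\operatorname{Im}\mathcal Y$. The first claim follows from Lemma 2.1(iii).

For the second claim, let $m=\max\{d,s\}$ and extend $\mathcal Y$ by zero to $\mathbb R^m$. Let $\mathcal A$ be the affine space of linear maps $\mathcal Y':\mathbb R^m\to\mathbb R^{n_1\times n_2}$ such that $\mathcal Y'(x_i)$ satisfies (2.1) for every $i$. Denote by $\tilde U_i$ and $\tilde V_i$ the block columns of $\mathbf UG^{-1}$ and $\mathbf VH^{-1}$. Then $\tilde U_i^TU_j$ and $\tilde V_i^TV_j$ equal $\mathbb I$ for $i=j$ and vanish otherwise.

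Fix $i$. Since $x_i\ne0$ and $m\ge s$, there is a linear surjection $\pi:\mathbb R^m\to\mathbb S^r$ with $\pi(x_i)=\mathbb I$. The map

$$\mathcal Y'(\xi)=\mathcal Y(\xi)+\tilde U_i\big[\pi(\xi)-\rho_i(\mathcal Y(\xi))\big]\tilde V_i^T$$

belongs to $\mathcal A$ and satisfies $\rho_i\mathcal Y'=\pi$. Thus the maps for which $\rho_i\mathcal Y'$ is not onto form a proper algebraic subset of $\mathcal A$.

Choose $\mathcal Y'\in\mathcal A$ outside these $N$ subsets, and so close to $\mathcal Y$ that $\|\mathcal Y'(x_i)-U_iV_i^T\|<1$ for all $i$. Lemma 2.1(iii) applies to $\Phi=(\mathcal Y')^*$. $\square$

An exactly orthogonal family is $2$-certified. Indeed, we may take pairwise nonparallel unit vectors $x_i\in\mathbb R^2$ and $\mathcal Y(\xi)=\sum_i\langle\xi,x_i\rangle U_iV_i^T$. The singular value gaps of these certificates shrink as $N$ grows, so perturbing them does not give a tolerance independent of $N$. We use the following construction instead.

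Put $S=\frac12(G+H)$ and $D=\frac12(G-H)$, so that $S_{ii}=\mathbb I$ and $D_{ii}=0$. Given distinct unit vectors $x_i=(x_{i1},\dots,x_{id})$ with $\langle x_i,x_j\rangle\ge-\frac12$, define block matrices $K,A^1,\dots,A^d$ by

$$K_{ij}=\frac{S_{ij}}{1+\langle x_i,x_j\rangle},\qquad A^a_{ij}=\frac{x_{ja}-x_{ia}}{1-\langle x_i,x_j\rangle}\,D_{ij}\quad(i\ne j),\qquad A^a_{ii}=0. \tag{3.1}$$

Let $A$ be the operator $q\mapsto(A^1q,\dots,A^dq)$.

**Proposition 3.3 (Explicit dual certificates).** *Suppose that $G$ and $H$ are invertible, $K\succeq\frac14\mathbb I$, and $\|A\|<\frac14$. Then $\mathcal X$ is $d$-certified.*

*Proof.* Let $Z_a$ be the block diagonal matrix with blocks $x_{ia}\mathbb I$. By (3.1), $K$ is symmetric, each $A^a$ is skew-symmetric, and

$$S=K+\sum_aZ_aKZ_a,\qquad D=-\sum_aZ_aA^a. \tag{3.2}$$

For $\xi\in\mathbb R^d$, define $B(\xi)=\sum_a\xi_a(Z_aK+KZ_a)$, $A(\xi)=\sum_a\xi_aA^a$, and

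$$\mathcal Y(\xi)=\mathbf UG^{-1}\big[B(\xi)+A(\xi)\big]H^{-1}\mathbf V^T.$$

Every pair in $\operatorname{Im}\mathbf U\times\operatorname{Im}\mathbf V$ has the form $u=\mathbf U(p+q)$, $v=\mathbf V(p-q)$ with $p,q\in\mathbb R^{Nr}$. For $|\xi|=1$, set $p^a=(\xi_a\mathbb I-Z_a)p$ and $q^a=(\xi_a\mathbb I+Z_a)q$. Expanding and then using (3.2), we get

$$\begin{aligned}\tfrac12(|u|^2+|v|^2)-u^T\mathcal Y(\xi)v&=p^T(S-B(\xi))p+q^T(S+B(\xi))q+2p^T(D+A(\xi))q\\&=\sum_a\big[\langle p^a,Kp^a\rangle+\langle q^a,Kq^a\rangle+2\langle p^a,A^aq\rangle\big].\end{aligned} \tag{3.3}$$

Take $\xi=x_l$ and $Y=\mathcal Y(x_l)$. Writing $p_i,q_i$ for the blocks of $p,q$, we have

$$\omega^2:=\sum_a|p^a|^2=\sum_i|x_l-x_i|^2|p_i|^2,\qquad \sum_a|q^a|^2=\sum_i|x_l+x_i|^2|q_i|^2\ge|q|^2.$$

Hence (3.3) is at least

$$\tfrac14(\omega^2+|q|^2)-2\|A\|\,\omega|q|\ \ge\ \big(\tfrac14-\|A\|\big)(\omega^2+|q|^2).$$

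The singular vectors of $Y$ for positive singular values lie in $\operatorname{Im}\mathbf U$ and $\operatorname{Im}\mathbf V$. It follows that $\|Y\|\le1$. It also follows that a singular pair for the value $1$ has $q=0$ and $p_i=0$ for $i\ne l$. So this singular value has multiplicity at most $r$.

Conversely, let $q=0$ and let $p$ be a unit vector supported on block $l$. Then (3.3) vanishes, so $u^TYv=1$ for the unit vectors $u=U_lp_l$ and $v=V_lp_l$. As $\|Y\|\le1$, this gives $Yv=u$ and $Y^Tu=v$. Thus (2.1) holds at $l$ and all remaining singular values of $Y$ are below $1$. This means that $Y\in\operatorname{ri}\partial\|X_l\|_*$. $\square$

It remains to choose the points. Since the coefficient of $D_{ij}$ in (3.1) is large when $x_i$ and $x_j$ are close, nearby points should correspond to sets of indices on which $D$ is small.

**Lemma 3.4 (Placement on the three-dimensional sphere).** *Let $\mathcal X$ be $\varepsilon_r$-orthogonal. There are distinct unit vectors $x_i\in\mathbb R^4$ with nonnegative coordinates such that $\|K-\frac12\mathbb I\|\le\frac18$ and $\|A\|\le\frac18$. In particular, $\mathcal X$ is $4$-certified.*

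*Proof.* Every index set $I$ with at least two elements splits into at most $b^3$ proper subsets $I'$ with $\|D_{I'}\|\le\|D_I\|/(4b)$. If $D_I\neq0$, this is Lemma 2.4 with $\eta=1/(4b)$, and the parts are proper because the norm decreases. If $D_I=0$, any split into two nonempty sets will do.

Starting from $\{1,\dots,N\}$, we obtain a finite tree whose leaves are the singletons. A node $I$ of depth $h$ satisfies

$$\|D_I\|\le(4b)^{-h}\|D\|. \tag{3.4}$$

We assign to each node of depth $h$ a cube in $\mathbb R^3$ of side $\ell_h=\frac14(2b)^{-h}$. The root receives $[0,\frac14]^3$. If a node has the cube $z+[0,\ell_h]^3$, its children receive distinct cubes among

$$z+2\ell_{h+1}k+[0,\ell_{h+1}]^3,\qquad k\in\{0,\dots,b-1\}^3.$$

These lie in the parent cube, and any two are separated by a gap of at least $\ell_{h+1}$ in some coordinate. Let $z_i$ be the center of the cube of $\{i\}$ and put

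$$x_i=\big(z_i,\sqrt{1-|z_i|^2}\big).$$

On the root cube, the partial derivatives of $\sqrt{1-|z|^2}$ have absolute value at most $1/\sqrt{13}<\frac13$. Therefore, as $i$ runs over a node of depth $h$, each of the four coordinates of $x_i$ stays in an interval of length $\ell_h$.

Let $I',I''$ be distinct children of a node of depth $h$. The $(I',I'')$ submatrix of $A^a$ is obtained from that of $D$ by the multiplier $2(x_{ja}-x_{ia})|x_i-x_j|^{-2}$. By (2.3), Lemma 2.2, and (3.4), its norm is at most

$$2\ell_h\ell_{h+1}^{-2}(4b)^{-h}\|D\|=32\,b^2\,2^{-h}\|D\|.$$

Each node has at most $b^3$ children, and nodes of equal depth are disjoint. So the part of $A^a$ formed by the pairs $i\ne j$ whose last common ancestor has depth $h$ has norm at most $32b^52^{-h}\|D\|$. Summing over $h$ gives $\|A^a\|\le64b^5\|D\|$. Hence

$$\|A\|\le128\,b^5\varepsilon_r=\tfrac18.$$

Finally, $K-\frac12\mathbb I=\kappa\circ(S-\mathbb I)$, where

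$$\kappa_{ij}=\frac1{1+\langle x_i,x_j\rangle}=\frac12\sum_{k\ge0}\Big(\frac{|x_i-x_j|^2}4\Big)^k.$$

By (2.3), $\|(|x_i-x_j|^2)\|_\circ\le4\ell_0^2=\frac14$. Thus $\|\kappa\|_\circ\le1$ and $\|K-\frac12\mathbb I\|\le\varepsilon_r\le\frac18$. The last claim follows from Proposition 3.3. $\square$

The tolerance $\varepsilon_r$ depends on the rank. When $r$ is large, we remove this dependence by using more of the $s$ available dimensions.

**Theorem 3.5 (Recovery of nearly orthogonal families).** *There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. For all $r,N,n_1,n_2$ and every $\varepsilon_0$-orthogonal family of $N$ matrices of rank $r$ in $\mathbb R^{n_1\times n_2}$, one operator with $\max\{4,r(r+1)/2\}$ measurements recovers all members strongly.*

*Proof.* Put $d'=\lfloor s/4\rfloor$. Fix $r_0\ge4$ so large that every $r\ge r_0$ satisfies

$$b\varepsilon_r^{-2}=2^{20}b^{11}\le r^{45}\qquad\text{and}\qquad r^{90}e^{-d'/(2r)}<1.$$

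Let $\varepsilon_0=\varepsilon_{r_0}$, which is less than $1/4000$. For $r\le r_0$, the result follows from Lemmas 3.4 and 3.2.

Let $r>r_0$. By (2.4), the family splits into $t\le r^{45}$ classes that are $\varepsilon_r$-orthogonal. Apply Lemma 3.4 to each class, and call the resulting points $y_i\in\mathbb R^4$.

There are unit vectors $w_1,\dots,w_t\in\mathbb R^{d'}$ with $|\langle w_c,w_{c'}\rangle|\le r^{-1/2}$ for $c\ne c'$. Indeed, for independent normalized random sign vectors, Hoeffding's inequality bounds the probability of failure by $t^2e^{-d'/(2r)}<1$. For $i$ in class $c$, define

$$x_i=w_c\otimes y_i\in\mathbb R^{4d'}.$$

These are distinct unit vectors with $\langle x_i,x_j\rangle\ge-\frac12$. Within a class, they are the images of the $y_i$ under a linear isometry. Hence the parts of $K-\frac12\mathbb I$ and of $A$ formed by pairs in a common class each have norm at most $\frac18$.

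For the other pairs, let $\kappa^{(k)}_{ij}=\langle x_i,x_j\rangle^k$ when $i,j$ are in different classes, and $\kappa^{(k)}_{ij}=0$ otherwise. By (2.2), the indicator of lying in a common class has multiplier norm at most $1$, and so $\|\kappa^{(k)}\|_\circ\le2$ for $k\ge0$. On each pair of distinct classes, the multiplier norm is at most $r^{-k/2}$, so also $\|\kappa^{(k)}\|_\circ\le tr^{-k/2}$. It follows that

$$\sum_{k\ge0}\|\kappa^{(k)}\|_\circ\le2\cdot91+\sum_{k\ge91}r^{45-k/2}\le200.$$

Expand $1/(1\pm\langle x_i,x_j\rangle)$ in geometric series. The part of $K$ between different classes then has norm at most $200\varepsilon_0$. The corresponding part of $A^a$ equals $\tilde DZ_a-Z_a\tilde D$, where $\tilde D=\sum_k\kappa^{(k)}\circ D$ has norm at most $200\varepsilon_0$. Since $\sum_aZ_a^2=\mathbb I$, this part of $A$ has norm at most $400\varepsilon_0$.

Altogether, $K\succeq(\frac12-\frac18-\frac1{20})\mathbb I\succeq\frac14\mathbb I$ and $\|A\|\le\frac18+\frac1{10}<\frac14$. By Proposition 3.3, the family is $4d'$-certified. As $4d'\le s$, Lemma 3.2 completes the proof. $\square$

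The conditions in Lemma 2.1(iii) are unchanged when $X_i$ is replaced by $U_iBV_i^T$ with $B\in\mathbb S^r$ positive definite. The same operator therefore recovers all of these matrices.

### 3.2 Lower bound

Let $u_i$ and $v_i$ be the first columns of $U_i$ and $V_i$, and put

$$\delta_{ij}=\langle u_i,u_j\rangle-\langle v_i,v_j\rangle.$$

These numbers force the dual certificates to stay apart.

**Lemma 3.6 (Separation of dual certificates).** *Suppose that $\Phi$ has $m$ measurements and that $Y_i\in\operatorname{Im}\Phi^*\cap\partial\|X_i\|_*$ for all $i$. Then $Y_i\ne Y_j$ whenever $\delta_{ij}\ne0$, and*

$$\sum_{i,j:\ \delta_{ij}\ne0}\frac{\delta_{ij}^2}{\|Y_i-Y_j\|^2}\le mN\|G\|.$$

*Proof.* From (2.1) we obtain

$$\delta_{ij}=\langle u_j,(Y_i-Y_j)v_i\rangle. \tag{3.5}$$

Let $P_i$ be the orthogonal projector onto $\{Yv_i\mid Y\in\operatorname{Im}\Phi^*\}$. Its rank is at most $m$. By (3.5), $|\delta_{ij}|\le|P_iu_j|\,\|Y_i-Y_j\|$. Moreover, $\sum_j|P_iu_j|^2\le\|P_i\mathbf U\|_F^2\le m\|G\|$. Summing over $i$ proves the lemma. $\square$

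With three measurements, the certificates lie on a surface of dimension at most two. There, sums of inverse squared distances gain a logarithmic factor. The same effect occurs in the Hilbert–Schmidt commutator theorem of Angel and Schechtman [AS15].

**Proposition 3.7 (Failure of three measurements).** *Suppose that $\|G\|\le2$. Let $\lambda>0$ and $\theta\in(0,1)$, and let $M$ be the $N\times N$ matrix with entries $\delta_{ij}^2-\lambda/N$. If*

$$\|M\|\le\lambda\theta\qquad\text{and}\qquad\log(1/\theta)>100(1+6/\lambda),$$

*then no operator with at most three measurements makes every $X_i$ an optimal solution of its problem (1.1).*

*Proof.* Suppose that such an operator exists, and choose certificates $Y_i$. They lie on the unit sphere of the normed space $(\operatorname{Im}\Phi^*,\|\cdot\|)$, whose dimension is some $k\le3$.

Let $0<\tau\le1$ and take a maximal $\tau/2$-separated subset of this sphere. The open balls of radius $\tau/4$ around its points are disjoint and lie between the spheres of radii $1\pm\tau/4$. By comparing volumes, the subset has at most

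$$\frac{(1+\tau/4)^k-(1-\tau/4)^k}{(\tau/4)^k}\le\frac{100}{\tau^2}$$

points. Hence the indices split into at most $100/\tau^2$ sets $I$ on each of which $\|Y_i-Y_j\|\le\tau$. By the Cauchy–Schwarz inequality,

$$F(\tau):=\sum_{\|Y_i-Y_j\|\le\tau}\delta_{ij}^2\ \ge\ \sum_I\Big(\frac\lambda N|I|^2-\lambda\theta|I|\Big)\ \ge\ \lambda N\Big(\frac{\tau^2}{100}-\theta\Big).$$

Lemma 3.6 now yields

$$6N\ge\int_0^\infty\frac{2F(\tau)}{\tau^3}\,d\tau\ge\int_{\sqrt\theta}^1\frac{2F(\tau)}{\tau^3}\,d\tau\ge\lambda N\Big(\frac{\log(1/\theta)}{100}-1\Big),$$

which contradicts the assumption on $\theta$. $\square$

**Example 3.8 (A family that needs four measurements).** Let $0<\varepsilon<1$, and let $T$ be a real symmetric $N\times N$ matrix with zero diagonal and $\|T\|\le1$. Define a family $\mathcal X_T$ by

$$X_i=U_iV_i^T,\qquad U_i=\big((\mathbb I+\varepsilon T)^{1/2}e_i\big)\otimes\mathbb I_r,\qquad V_i=e_i\otimes\mathbb I_r.$$

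Then $G=(\mathbb I+\varepsilon T)\otimes\mathbb I_r$ and $H=\mathbb I$. So $\mathcal X_T$ is $\varepsilon$-orthogonal and $\delta_{ij}=\varepsilon T_{ij}$.

Now let $N$ be a power of two larger than $\exp(2500/\varepsilon^2)$. Obtain $T$ from the symmetric Sylvester–Hadamard matrix of order $N$ by setting the diagonal to zero and dividing by $2\sqrt N$. Similar matrices are used for paving lower bounds in [CEKP07]. We have $\|T\|\le1$ and $\delta_{ij}^2=\varepsilon^2/(4N)$ for $i\ne j$.

With $\lambda=\varepsilon^2/4$, the matrix in Proposition 3.7 is $M=-(\lambda/N)\mathbb I$, so the proposition applies with $\theta=1/N$. Thus three measurements cannot even make all the $X_i$ optimal. $\triangle$

Theorem 3.5, Lemma 2.1(ii), and Example 3.8 together give (1.2).

**Corollary 3.9 (Minimum bound for simultaneous recovery).** *Let $0<\varepsilon\le\varepsilon_0$. The largest value of $m(\mathcal X)$ over all $\varepsilon$-orthogonal families of rank $r$ is $\max\{4,r(r+1)/2\}$. If $r\ge3$, every such family has $m(\mathcal X)=r(r+1)/2$.*

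The need for a fourth measurement is not special to Hadamard matrices.

**Corollary 3.10 (The extremal value is typical).** *There is an absolute constant $\gamma_0>0$ with the following property. Fix $r$ and $0<\gamma\le\gamma_0/r$, and let $N=\lfloor\gamma n\rfloor$. Let all $U_i$ and $V_i$ be independent and uniformly distributed $n\times r$ matrices with orthonormal columns. Then $m(\mathcal X)=\max\{4,r(r+1)/2\}$ with probability tending to one as $n\to\infty$.*

*Proof.* Write $U_i=\Gamma_i(\Gamma_i^T\Gamma_i)^{-1/2}$, where $\Gamma=(\Gamma_1\ \cdots\ \Gamma_N)$ is a standard Gaussian matrix. Put $\eta=2\sqrt{\gamma_0}$. With probability tending to one, the singular values of $\Gamma/\sqrt n$ lie in $[1-\eta,1+\eta]$ [DS01, Theorem II.13]. The same then holds for every $\Gamma_i/\sqrt n$, so the singular values of $\mathbf U$ lie between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. The same argument applies to $\mathbf V$. For small $\gamma_0$, the family is therefore $\varepsilon_0$-orthogonal, and Theorem 3.5 gives the upper bound.

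Since $m(\mathcal X)\ge s$ always holds, it remains to exclude three measurements. We apply Proposition 3.7 with $\lambda=2N/n\to2\gamma$. It suffices to show that $\|M\|\to0$ in probability. The diagonal entries of $M$ equal $-2/n$, so we may consider its off-diagonal part $M'$.

The moments of the uniform distribution on the sphere give $\mathbb EM_{ij}^4=O(n^{-4})$. Fix $i\ne k$, condition on $u_i,v_i,u_k,v_k$, and put $\alpha=\langle u_i,u_k\rangle$ and $\beta=\langle v_i,v_k\rangle$. The products $M_{ij}M_{jk}$, for $j\ne i,k$, are then independent with mean

$$g=\frac{2+2\alpha^2+2\beta^2}{n(n+2)}-\frac2{n^2}+\frac{4\alpha\beta}{n^2}.$$

Since $|g|\le4(\alpha^2+\beta^2)n^{-2}+4n^{-3}$, we have $\mathbb Eg^2=O(n^{-6})$. Hence an off-diagonal entry of $(M')^2$ has second moment $O(N^2n^{-6}+Nn^{-4})=O(n^{-3})$. A diagonal entry has second moment $O(N^2n^{-4})=O(n^{-2})$. Thus $\mathbb E\|M'\|^4\le\mathbb E\|(M')^2\|_F^2=O(1/n)$. $\square$

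**Remark 3.11 (Recovery implies paving).** Suppose only that, for some $r$, $m$, and $\varepsilon\in(0,1)$, every $\varepsilon$-orthogonal family of rank $r$ satisfies $m(\mathcal X)\le m$. The paving theorem then follows by the argument of [JOS13, Claim 3].

Indeed, take any real symmetric $T$ with zero diagonal and $\|T\|\le1$, and let $\Phi$ recover $\mathcal X_T$ with $m$ measurements. Choose an Auerbach basis $(B_a)$ of $\operatorname{Im}\Phi^*$ for the spectral norm. Then $\|B_a\|=1$, and the certificates have the form $Y_i=\sum_ax_{ia}B_a$ with $|x_{ia}|\le1$. By (3.5),

$$\varepsilon T_{ij}=\sum_a(x_{ia}-x_{ja})\langle u_j,B_av_i\rangle.$$

Each matrix $(\langle u_j,B_av_i\rangle)_{i,j}$ has norm at most $2$. Given $\eta>0$, partition the coefficient vectors $x_i$ into cubes of side $\varepsilon\eta/(2m)$. By (2.3), every resulting index set satisfies $\|T_I\|\le\eta$. There are at most $\lceil4m/(\varepsilon\eta)\rceil^m$ such sets, independently of the size of $T$. $\triangle$

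## 4 Solution uniqueness for general families

We now drop the assumption of near orthogonality. In particular, $N$ may be much larger than $n_1$ and $n_2$.

**Theorem 4.1 (Recovery via frame bounds).** *For every $r$ there is a constant $C_r$ such that every finite family of matrices of rank $r$ satisfies*

$$\max\Big\{s,\ \frac{\mu_+}{\mu_-}\Big\}\ \le\ m(\mathcal X)\ \le\ s+C_r\,\mu_+ .$$

*The upper bound also holds for strong recovery.*

*Proof.* We start with the lower bound. Let $\Phi$ recover the family with $m$ measurements, and choose certificates $Y_i$. Lemma 2.1(ii) gives $m\ge s$.

Take a unit vector $w$ with $|\mathbf U^Tw|^2=\|G\|$. Let $P$ be the orthogonal projector onto $\{Y^Tw\mid Y\in\operatorname{Im}\Phi^*\}$, which has rank at most $m$. By (2.1), $U_i^Tw=V_i^TPY_i^Tw$, and $|Y_i^Tw|\le1$. Therefore

$$\|G\|=\sum_i|U_i^Tw|^2\le\sum_i\|PV_i\|_F^2=\|P\mathbf V\|_F^2\le m\|H\|.$$

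Exchanging rows and columns gives $\|H\|\le m\|G\|$. Hence $m\ge\mu_+/\mu_-$.

For the upper bound, stack all $2r$ columns of $U_i$ and $V_i$ into one vector and divide it by $\sqrt{2r\mu_+}$. Call the result $w_i$. Then $|w_i|^2=1/\mu_+$. In the notation of the proof of Lemma 2.4, the Gram matrix of the $w_i$ is

$$\frac1{2r\mu_+}\sum_{\alpha=1}^r(G^{\alpha\alpha}+H^{\alpha\alpha}),$$

which has norm at most $1$. By Theorem 2.3(i), the indices split into at most $\lceil\mu_+\rceil$ sets $I$ on which this Gram matrix has norm at most $4/\mu_+$.

All summands are positive semidefinite, so $\|G_I^{\alpha\alpha}\|\le8r$ for every $\alpha$. Consequently $\|G_I\|\le\sum_\alpha\|G_I^{\alpha\alpha}\|\le8r^2$, and likewise $\|H_I\|\le8r^2$. Each of these subfamilies is thus $8r^2$-orthogonal.

By (2.4) with $\eta=\varepsilon_r/(8r^2)$, each subfamily splits further into at most $64br^4\varepsilon_r^{-2}$ parts that are $\varepsilon_r$-orthogonal. These parts are $4$-certified by Lemma 3.4. As $\lceil\mu_+\rceil\le2\mu_+$, the whole family is $d$-certified with

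$$d\le512\,br^4\varepsilon_r^{-2}\,\mu_+.$$

The first part of Lemma 3.2 completes the proof. $\square$

If the row spaces are mutually orthogonal, then $\mu_-=1$. In this case Theorem 4.1 shows that $m(\mathcal X)$ equals $\|\sum_iU_iU_i^T\|$ up to a factor depending only on $r$, for every choice of column spaces. The last example treats the extreme case exactly. It shows that orthogonality on one side alone is not enough in Theorem 3.5.

**Example 4.2 (The most expensive families).** Since $U_iV_i^T\in\operatorname{ri}\partial\|X_i\|_*$, every family is $N$-certified. By Lemma 3.2, we always have $m(\mathcal X)\le s+N-1$.

Equality holds when $U_1=\dots=U_N$ and $V_i^TV_j=0$ for $i\ne j$. To see this, let $\Phi$ recover the family, with certificates $Y_i$. By (2.1), $Y_i^TU_1=V_i$. Hence $Y_2,\dots,Y_N$ are linearly independent and lie in $\operatorname{Ker}\rho_1$. On the other hand, $\rho_1(\operatorname{Im}\Phi^*)=\mathbb S^r$ by Lemma 2.1(ii). It follows that $\dim\operatorname{Im}\Phi^*\ge s+N-1$. $\triangle$
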